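# A Certified Attack on Classifiers That May Refuse to Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

In the protocol of *Towards Certified Defense for Unrestricted Adversarial Attacks*, a classifier must answer clean inputs but may refuse every other input at no cost. We ask how much security the best use of this freedom can buy. We study Gaussian data in dimension $d$, with $n$ training examples, margin $\alpha$, and defensibility of order $t=n\alpha^2/d$. For $t$ up to a constant fraction of $d$, we give one label-only attack that works against every learning algorithm and every stateless refusal rule. With $R$ rounds of interaction and $O(t^2)\,e^{O(t/R^3)}$ queries, it produces a confident mistake almost as often as the classifier answers clean data correctly. In particular, $O(t^2)$ queries and $O(t^{1/3})$ rounds suffice simultaneously. Conversely, there are defenses that force $\Omega(t^2+e^{\Omega(t/R^3)})$ queries. Refusal therefore gives superpolynomial security against attackers with $o((t/\log t)^{1/3})$ rounds. Against attackers with $t^{1/3}$ rounds, it improves on Gaussian output noise by at most a constant factor.

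## 1 Introduction

An unrestricted adversarial example is any input on which a classifier confidently contradicts the ground truth (Song et al., 2018; Brown et al., 2018). Anonymous (n.d.), which we call the source paper, shows that adding noise to the scores makes such inputs expensive to find. In its linear model, an attacker who knows the ground truth but not the training set needs on the order of $t^2$ queries. The source paper also analyzes a non-adaptive attack on this particular defense.

This leaves open whether the defense itself is optimal, and the protocol gives a reason for doubt: refusals are charged only on clean data. A defender could add outlier detectors, secret honeypot directions (Shan et al., 2020), or a long chain of hidden tests. Can this force more than $t^2$ queries? If not, can it force a choice between making few queries and using few rounds?

Earlier universal attacks do not settle these questions, because they require the target to answer adversarial queries. This holds for fingerprinting attacks in adaptive data analysis (Hardt & Ullman, 2014; Steinke & Ullman, 2015; Lyu & Talwar, 2024) and for attacks on linear sketches (Hardt & Woodruff, 2013; Ahmadian et al., 2025). The closest such result is that of Cohen & Stemmer (2026), who break a $k$-row sketch with $\tilde O(k^2)$ queries in $\tilde O(k)$ rounds. Their responder may keep state but may not refuse, while ours may refuse but is stateless. For classifiers, Głuch & Urbanke (2021) prove entropy-based query lower bounds. Shi et al. (2019) certify an abstaining ensemble against one round of queries, under a security assumption.

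We answer the first question negatively. We also answer the second negatively, up to a factor $(\log t)^{1/3}$ in the number of rounds. The attack first compresses the problem to dimension $O(t)$, in a way that hides the direction in which the true label changes. It then drifts in that direction, while a momentum term keeps it inside the region where the classifier gives the original label. An energy inequality shows that this works whatever the shape of the region.

Several ingredients come from optimization. We use momentum (Polyak, 1964) and Gaussian gradient estimates (Nesterov & Spokoiny, 2017; Ilyas et al., 2018). The reuse of one batch of queries by Gaussian reweighting is due to Carmon et al. (2023). Alternating momentum with moves in a small ball, and the resulting exponent $1/3$, follow work on parallel and ball-oracle acceleration (Bubeck et al., 2019; Carmon et al., 2020). Those acceleration results assume convexity, which is unavailable here. Our defense against few rounds adapts the staircase of Nemirovski (1994). The main new steps are the compression and the analysis without convexity.

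## 2 Problem definition

### 2.1 Classification

We use an unclipped version of the source paper's synthetic Gaussian data (see also Schmidt et al., 2018):
$$w^*\sim\mathcal N\big(0,\tfrac{\alpha}{d}I_d\big),\qquad y\sim\mathrm{Unif}\{\pm1\},\qquad x\sim\mathcal N(yw^*,I_d).$$
The oracle label of any $x\in\mathbb R^d$ is $\operatorname{sign}\langle w^*,x\rangle$, and a clean input has margin about $\alpha$. Drawing $w^*$ at random prevents the defender from hard-coding it.

From $n$ examples, the naive Bayes weights $w=\frac1n\sum_i y_ix_i$ have law $\mathcal N(w^*,I/n)$, as in Section 4 of the source paper. Put
$$t=n\alpha^2/d .$$
For $\|x\|\le2\sqrt d$ we have $\Pr[|\langle w-w^*,x\rangle|\ge\alpha]\le2e^{-t/8}$, so $t$ is the order of the defensibility. In the source paper's scaling $\alpha=\sqrt d$, it equals $n$.

A *defense* is any randomized procedure that turns the training set into a response rule. The rule assigns to each input a distribution on $\{+1,-1,\text{no response}\}$. It may be computationally unbounded and may depend on secret keys. As in the source paper, it is stateless: the same rule serves all queries, with fresh randomness each time. A bounded input domain is covered by refusing everything outside it.

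### 2.2 Performance evaluation

The *clean accuracy* $p$ is the probability that the response to a fresh example $(x,y)$ is $y$. The *margin error* of an attack is the probability that its output receives the label opposite to the oracle label. Both probabilities are over all randomness, including $w^*$ and the training set.

### 2.3 The attack-defense protocol

> **Protocol 1. The protocol with rounds**
>
> *Attacker knowledge:* $w^*,n,d,\alpha$, and the defense procedure.
>
> 1. The defender draws a training set and builds its response rule.
> 2. In each of at most $R$ rounds, the attacker submits a batch of inputs and then receives the responses. The batches contain at most $T$ inputs in total.
> 3. The attacker outputs one input, which is evaluated with a fresh response.

Throughout, $C$ and $c$ denote positive absolute constants, and $Z$ is an independent standard Gaussian vector. Proofs are in the appendix.

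## 3 Towards a certified attack

The attacker picks a uniform sign $y$. Let $F(x)$ be the probability that the rule responds $y$ to the input $yx$. Then $\mathbb EF(w^*+Z)=p$. It suffices to find $x$ with $F(x)$ large and $\langle w^*,x\rangle<0$, and to output $yx$.

Fix $0<\epsilon\le1/2$, assume $t\ge1$, and set
$$\ell=\sqrt t/\epsilon,\qquad \Gamma=t/\epsilon,\qquad D=\lceil t/\epsilon^4\rceil. \tag{1}$$

### 3.1 Hidden drift

Let $f:\mathbb R^D\to[0,1]$ be a random function, and let $u\in\mathbb R^D$ be a random vector with $\|u\|=\ell$. A *drift path* with $M$ steps is defined by
$$z_0\sim\mathcal N(0,\tfrac12I),\qquad z_{i+1}=z_i-\frac uM+\mathcal N\big(0,\tfrac1{4M}I\big), \tag{2}$$
with independent noise. We need most of $u$ to remain unpredictable to someone who sees both $f$ and the path.

**Condition 1.** *The pair $(f,u)$ has hidden drift if, for every $M$,*
$$\mathbb E\big\|\mathbb E[u\mid f,z_0,\dots,z_M]\big\|^2\le 20000\,t .$$

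Since $\|u\|^2=t/\epsilon^2$, the predictable fraction is $O(\epsilon^2)$. Every defense can be reduced to such a pair.

**Proposition 1.** *There is $C_\epsilon$ such that the following holds when $\alpha\ge C_\epsilon$ and $1\le t\le d/C_\epsilon$. Without making queries, the attacker can sample $u$ and a randomized map $b\mapsto x(b)$ from the ball $\mathcal B=\{b\in\mathbb R^D:\|b\|\le2\sqrt D\}$ to $\mathbb R^d$. Let $f(b)$ be the mean of $F(x(b))$ over the fresh randomness of the map, with $f=0$ outside $\mathcal B$. Then:*

*(a) $\mathbb Ef(Z)\ge p-C\epsilon$.*

*(b) The pair $(f,u)$ has hidden drift.*

*(c) With probability at least $1-C\epsilon$, every $b\in\mathcal B$ with $\langle u,b\rangle\le-\ell^2/2$ satisfies $\Pr[\langle w^*,x(b)\rangle\ge0]\le\epsilon$, where this last probability is over the fresh randomness.*

One query to the defender yields a Bernoulli variable with mean $f(b)$. We call this *querying $b$*. It remains to move a distance of order $\ell$ against $u$ without losing value in $f$.

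### 3.2 The momentum attack

The following calculation is only motivation. Let $\phi$ be a smoothed version of $f$, and let $S$ be the time integral of $\nabla\phi$ along the attacker's trajectory. If the attacker moves with velocity $-u+\Gamma S$, then $\phi$ changes by exactly
$$\tfrac\Gamma2\|S\|^2-\langle u,S\rangle .$$
In expectation, only the predictable part of $u$ contributes. The loss is therefore $O(t/\Gamma)=O(\epsilon)$.

To use few rounds, we freeze the momentum during each round, so that the round's queries can be chosen in advance. A gradient term pays for the resulting lag. It pushes the trajectory away from the planned queries, and reweighting corrects for this. For an integer $1\le k\le D$, set
$$\lambda=\frac{2\Gamma}k,\qquad r^2=1+\frac{\Gamma}{\epsilon k^3},\qquad \kappa=e^{21r^2}. \tag{3}$$
Let $M$ be the least multiple of $k$ that is at least $\kappa r^2D^2$, and let $v_i=\frac12-\frac i{4M}$.

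> **Protocol 2. The momentum attack**
>
> 1. Draw the path (2). Set $m_0=S_0=0$ and $s=0$.
> 2. While $s<M$, play the following round.
>
>    (a) For all $s\le i<\min(s+M/k,M)$, draw fresh standard Gaussians $Z_i$ and query, in one batch,
>    $$q_i=z_i+m_s+\tfrac{i-s}{M}\,\Gamma S_s+\sqrt{v_i}\,Z_i .$$
>
>    (b) Read the answers $Y_i\in\{0,1\}$ in order. With $a_i=\lambda(S_i-S_s)/\sqrt{v_i}$, set
>    $$\hat g_i=Y_i\,e^{\langle a_i,Z_i\rangle-\|a_i\|^2/2}\,\frac{Z_i-a_i}{\sqrt{v_i}},\qquad S_{i+1}=S_i+\frac{\hat g_i}M,\qquad m_{i+1}=m_i+\frac{\Gamma S_s+\lambda\hat g_i}M .$$
>    If $\lambda\|S_{i+1}-S_s\|>r$, *cut* the round and discard its unread answers.
>
>    (c) Let $s$ be the first unprocessed index.
> 3. Output $b=z_M+m_M+Z/2$.

**Proposition 2.** *If $(f,u)$ has hidden drift, then Protocol 2 satisfies*
$$\mathbb Ef(b)\ge\mathbb Ef(Z)-C\epsilon .$$
*Moreover, with probability at least $1-C\epsilon$, it ends within $2k-1$ rounds and $\langle u,b\rangle\le-\ell^2/2$.*

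### 3.3 Certifying the attack strategy

Combining the two propositions gives the main result.

**Theorem 1.** *For every $\epsilon>0$ there is $C_\epsilon$ such that the following holds. Suppose $\alpha\ge C_\epsilon$ and $1\le t\le d/C_\epsilon$. For every integer $R\ge1$ there is an attack with at most $R$ rounds and*
$$T\le C_\epsilon\,t^2\exp\big(C_\epsilon\,t/R^3\big)$$
*queries whose margin error is at least $p-\epsilon$ against every defense with clean accuracy $p$.*

The attack does not use its knowledge of the defense procedure. Its query count depends on the dimension only through $t$.

## 4 Rate Analysis and Minimax Optimality

For a given defense, consider the least $T$ with which some $R$-round attack reaches margin error $1/2$. Let $T^*(R)$ be the supremum of this number over all defenses with clean accuracy at least $0.9$.

### 4.1 Two defense strategies

Both defenses refuse every input with $\|x\|>2\sqrt d$.

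The *noise defense* is that of the source paper. It computes $\langle w,x\rangle+\mathcal N(0,\alpha^2/400)$, and reports the sign if the magnitude exceeds $\alpha/2$.

The *staircase defense* splits $w$ into $K=R+1$ independent estimates $w_1,\dots,w_K\sim\mathcal N(w^*,KI/n)$. It responds $y$ if
$$y\langle w_j,x\rangle>\frac{(K+1-j)\,\alpha}{4K}\qquad\text{for all }j=1,\dots,K, \tag{4}$$
and refuses if neither label passes. Each test masks the later ones until the attacker has spent a round learning it.

**Theorem 2.** *There are absolute constants $C,c>0$ such that, if $\alpha\ge C$ and $C\le t\le d/C$, then for all $R\ge1$,*
$$c\,\big(t^2+e^{ct/R^3}\big)\ \le\ T^*(R)\ \le\ C\,t^2e^{Ct/R^3}.$$

### 4.2 Rate summary and comparison

Theorem 2 gives $\log T^*(R)=\Theta(\log t+t/R^3)$ for every $R$. With $\alpha=\sqrt d$ and $C\le n\le d/C$, the rates are as follows.

| Rounds available | Queries forced by the best defense |
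|---|---|
| $R=O(1)$ | $e^{\Theta(n)}$ |
| $R=o((n/\log n)^{1/3})$ | $e^{\Theta(n/R^3)}$, which is superpolynomial |
| $R=\omega((n/\log n)^{1/3})$ | $n^{2+o(1)}$ |
| $R=\Omega(n^{1/3})$ | $\Theta(n^2)$ |

The first row covers the source paper's sign attack, which uses one round. The last row shows that its noise defense is nevertheless optimal among all defenses, up to a constant, once $n^{1/3}$ rounds are allowed.

The restriction $t=O(d)$ is necessary. If $t\ge64d$, then with probability $1-e^{-\Omega(d)}$ we have $2\sqrt d\,\|w-w^*\|\le\alpha/2$. On this event, thresholding $\langle w,x\rangle$ at $\pm\alpha/2$ makes no margin error anywhere in the ball of radius $2\sqrt d$.

## 5 Discussion

On Gaussian data, refusal makes the attacker interact for longer, but beyond $t^{1/3}$ rounds it does not raise the order of the query cost. The constants in our attack are large, and we report no experiments.

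Three questions remain. First, our bounds do not decide whether $O(t^2)$ queries suffice in the narrow window between $(t/\log t)^{1/3}$ and $t^{1/3}$ rounds. Second, the compression uses Gaussian data, whereas Proposition 2 needs only Condition 1. It would be useful to verify that condition for other models. Third, the analysis needs a stateless defender. One who can switch to fresh data in every round survives $\tilde\Omega(t)$ rounds of polynomial size, by the sample-splitting argument recalled in Cohen & Stemmer (2026).

## References

Ahmadian, S., Cohen, E., and Stemmer, U. The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation. arXiv:2507.16345, 2025.

Anonymous. Towards certified defense for unrestricted adversarial attacks. Manuscript, n.d.

Brown, T. B., et al. Unrestricted adversarial examples. arXiv:1809.08352, 2018.

Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.

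Carmon, Y., et al. Acceleration with a ball optimization oracle. NeurIPS, 2020.

Carmon, Y., et al. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.

Cohen, E. and Stemmer, U. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.

Głuch, G. and Urbanke, R. Query complexity of adversarial attacks. ICML, 2021.

Hardt, M. and Ullman, J. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.

Hardt, M. and Woodruff, D. How robust are linear sketches to adaptive inputs? STOC, 2013.

Ilyas, A., Engstrom, L., Athalye, A., and Lin, J. Black-box adversarial attacks with limited queries and information. ICML, 2018.

Lyu, X. and Talwar, K. Fingerprinting codes meet geometry. arXiv:2412.14396, 2024.

Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

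Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.

Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 1964.

Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

Schmidt, L., et al. Adversarially robust generalization requires more data. NeurIPS, 2018.

Shan, S., et al. Gotta catch 'em all: Using honeypots to catch adversarial attacks on neural networks. CCS, 2020.

Shi, K., Hsu, D., and Bishop, A. A cryptographic approach to black box adversarial machine learning. arXiv:1906.03231, 2019.

Song, Y., Shu, R., Kushman, N., and Ermon, S. Constructing unrestricted adversarial examples with generative models. NeurIPS, 2018.

Steinke, T. and Ullman, J. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

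## A Appendix

We use standard facts about Gaussian smoothing, valid in any dimension.

**Lemma 1.** *Let $f$ take values in $[0,1]$, let $v\ge1/4$, and put $\phi_v(b)=\mathbb E_Zf(b+\sqrt vZ)$. Then $\|\nabla\phi_v\|\le1$. For a fixed vector $h$ and a random vector $\xi$,*
$$\mathbb E\phi_v(b+h+\xi)\ge\phi_v(b)+\langle\nabla\phi_v(b),h+\mathbb E\xi\rangle-3\big(\|h\|^2+\|\mathbb E\xi\xi^\top\|_F+\mathbb E\|\xi\|^3\big).$$

*Proof.* Write $f$ for $f(b+\sqrt vZ)$, whose variance is at most $1/4$. Differentiating the Gaussian density gives
$$\nabla\phi_v=v^{-1/2}\,\mathbb E[fZ],\qquad \nabla^2\phi_v=v^{-1}\,\mathbb E[f(ZZ^\top-I)].$$
For a unit vector $e$, it also gives $\partial_e^3\phi_v=v^{-3/2}\,\mathbb E[f(\langle e,Z\rangle^3-3\langle e,Z\rangle)]$. For symmetric $H$ we have $\operatorname{Var}(Z^\top HZ)=2\|H\|_F^2$. Cauchy–Schwarz therefore yields
$$\|\nabla\phi_v\|\le1,\qquad\|\nabla^2\phi_v\|_F\le3,\qquad|\partial_e^3\phi_v|\le10.$$
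Expand to second order in $\xi$ at $b+h$, and then move the value and the gradient from $b+h$ to $b$. The cross term is at most $3\|h\|\|\mathbb E\xi\|\le\frac32\|h\|^2+\frac32\|\mathbb E\xi\xi^\top\|_F$. ∎

### A.1 Proofs related to the compression

*Proof of Proposition 1.*

**Step 1: Construction.** Put
$$\beta=\min\Big(\alpha,\frac{\alpha^2}D\Big),\qquad \gamma=\frac{20\alpha}{\beta\ell^2},\qquad \sigma^2=\frac1{8D},\qquad \nu=\Big(\frac d\beta+n+2\Big)^{-1}.$$
Write $w^*=\mu_0+\mu_1$, where $\mu_0\sim\mathcal N(0,\frac{\alpha-\beta}dI)$ and $\mu_1\sim\mathcal N(0,\frac\beta dI)$ are independent. The attacker samples this decomposition conditionally on $w^*$. Let $\Pi$ be the orthogonal projection onto $\mu_0^\perp$, so that $\Pi w^*=\Pi\mu_1$.

The attacker then draws, with fresh randomness:

- a point $x_0=w^*+\mathcal N(0,\frac12I)$;
- a vector $u$ uniform on $\{\pm\ell/\sqrt D\}^D$;
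- a $d\times D$ matrix $A$ with independent rows $\mathcal N(0,\sigma^2I-\gamma^2\nu\,uu^\top)$.

To check that this covariance is valid, note that
$$\gamma^2\nu\ell^2\le\frac{400\max(\alpha,D)}{\ell^2d}.$$
Since $n\ge1$, we have $\alpha/d\le\sqrt{t/d}$. Also $D/d\le2\epsilon^{-4}t/d$ and $\ell^2/D\ge\epsilon^2/2$. So the right side is at most $\sigma^2$ when $C_\epsilon$ is large enough.

For $b\in\mathcal B$, define
$$X=\gamma\mu_1u^\top+A,\qquad x(b)=x_0+\Pi Xb+\mathcal N\big(0,\tfrac12I-\sigma^2\|b\|^2\Pi\big).$$
The last term is the fresh randomness of the map. Its covariance is valid because $\sigma^2\|b\|^2\le1/2$.

**Step 2: The law of $X$.** Let $\mathcal V$ consist of $\mu_0$, $x_0$, the training set and $F$. The function $F$ is computed from the training set and independent coins. Given $\mu_0$, the training set and $x_0$ are Gaussian observations of $\mu_1$ with total precision $n+2$. Hence $\mu_1\mid\mathcal V\sim\mathcal N(\hat\mu,\nu I)$ for a $\mathcal V$-measurable vector $\hat\mu$, and
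$$\mathbb E\|\hat\mu\|^2=\beta-d\nu\le\frac{(n+2)\beta^2}d,\qquad\text{so}\qquad\gamma^2\,\mathbb E\|\hat\mu\|^2\le\frac{1200\,t}{\ell^4}. \tag{5}$$
Given $(\mathcal V,u)$, the rows of $N=\gamma(\mu_1-\hat\mu)u^\top+A$ are independent centered Gaussians with covariance $\sigma^2I$. Thus
$$X=\gamma\hat\mu u^\top+N, \tag{6}$$
where $\mathcal V$, $u$ and $N$ are independent and $N$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries.

**Step 3: Part (a).** Fix $b\in\mathcal B$. By (6), conditionally on $(\mathcal V,u)$,
$$x(b)\sim\mathcal N\big(x_0+\gamma\langle u,b\rangle\Pi\hat\mu,\ \tfrac12I\big).$$
Without the shift, the overall mean of $F$ would be $\mathbb EF(w^*+Z)=p$. Apply the gradient bound of Lemma 1 to $F$ and average over $b=Z$. By (5),
$$\mathbb Ef(Z)\ge p-\gamma\ell\,\mathbb E\|\hat\mu\|-\Pr[Z\notin\mathcal B]\ge p-\frac{C\sqrt t}\ell-\frac CD\ge p-C\epsilon .$$

**Step 4: Part (b).** The pair $(\mathcal V,X)$ determines $f$. By Jensen's inequality, it suffices to bound the conditional mean of $u$ given $\mathcal V$, $X$ and the path.

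Given $\mathcal V$, equations (2) and (6) provide independent Gaussian observations of the coordinates of $u$. Each coordinate is observed with total precision $P=\gamma^2\|\hat\mu\|^2/\sigma^2+4$.

A uniform variable in $\{\pm\rho\}$, observed as $o$ with precision $P$, has posterior mean $\rho\tanh(P\rho o)$. The second moment of this mean is at most
$$\rho^2\min\big(1,P\rho^2+P^2\rho^4\big)\le2P\rho^4.$$
Sum over the coordinates with $\rho^2=\ell^2/D$. By (5) and $\ell^4/D\le t$, the total is at most $2\ell^4\,\mathbb EP/D\le19208\,t$.

**Step 5: Part (c).** Given everything sampled in Step 1, the score $\langle w^*,x(b)\rangle$ is Gaussian. Its variance is at most $\|w^*\|^2/2$, and its mean is
$$\langle w^*,x_0\rangle+\gamma\|\Pi\mu_1\|^2\langle u,b\rangle+\langle A^\top\Pi\mu_1,b\rangle .$$
Given $(\mu_0,\mu_1,u)$, the vector $A^\top\Pi\mu_1$ is centered Gaussian with covariance at most $\sigma^2\|\Pi\mu_1\|^2I_D$. By Chebyshev's inequality, outside an event of probability $C(1/\alpha+1/d+1/D)\le C\epsilon$,
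$$\|w^*\|^2\le2\alpha,\qquad\langle w^*,x_0\rangle\le2\alpha,\qquad\frac\beta2\le\|\Pi\mu_1\|^2\le2\beta,\qquad\|A^\top\Pi\mu_1\|^2\le\frac\beta2 .$$
For every $b$ as in (c), the mean is then at most $2\alpha-5\alpha+\sqrt{2\beta D}\le-\alpha$, and the variance is at most $\alpha$. The score is nonnegative with probability at most $1/\alpha\le\epsilon$. ∎

### A.2 Proofs related to the momentum attack

*Proof of Proposition 2.* We analyze Protocol 2 run to completion. Let $s(i)$ be the first index of the round in which $i$ is processed, and put
$$b_i=z_i+m_i,\qquad g_i=\nabla\phi_{v_i}(b_i).$$

Discarded answers are never read, and the defense is stateless. So the processed variables have the same law as if each were generated only when needed. Let $\mathcal F_i$ be generated by $f$, $u$, $z_0,\dots,z_i$ and the processed pairs $(Z_j,Y_j)_{j<i}$. Then $s(i)$, $S_i$, $a_i$ and $b_i$ are $\mathcal F_i$-measurable. The noise in $z_{i+1}-z_i$ is independent of $(\mathcal F_i,Z_i,Y_i)$.

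**Step 1: The reweighted estimates.** The update for $m_i$ gives $q_i=b_i+\sqrt{v_i}(Z_i-a_i)$. The cutting rule gives $\|a_i\|\le2r$. For $W=e^{\langle a,Z\rangle-\|a\|^2/2}$ and a function $\psi$, completing the square shows that
$$\mathbb E[W^j\psi(Z-a)]=e^{j(j-1)\|a\|^2/2}\,\mathbb E\psi\big(Z+(j-1)a\big).$$
Taking $j=1,2,3$, and using $v_i\ge1/4$ and $r\ge1$, we obtain
$$\begin{aligned}
\mathbb E[\hat g_i\mid\mathcal F_i]&=g_i,\\
\mathbb E[\hat g_i\hat g_i^\top\mid\mathcal F_i]&\preceq4e^{4r^2}(1+4r^2)I\preceq\kappa I,\\
\mathbb E[\|\hat g_i\|^3\mid\mathcal F_i]&\le8e^{12r^2}(2\sqrt D+4r)^3\le\kappa D^{3/2}.
\end{aligned} \tag{7}$$
Since $\|g_i\|\le1$, Doob's inequality gives $\mathbb E\max_i\|S_i\|^2\le2+8\kappa D/M\le10$.

**Step 2: The change in value.** The noise in (2) has variance $v_j-v_{j+1}$. Averaging over it turns $\phi_{v_{j+1}}(b_{j+1})$ into $\phi_{v_j}(b_j+h+\xi)$, where
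$$h=\frac{-u+\Gamma S_{s(j)}}M,\qquad\xi=\frac{\lambda\hat g_j}M.$$
Apply Lemma 1 conditionally on $\mathcal F_j$. By (7), the expected remainders over all $M$ steps total at most
$$3\Big(\frac{2\ell^2+20\Gamma^2}M+\frac{\lambda^2\kappa\sqrt D}M+\frac{\lambda^3\kappa D^{3/2}}{M^2}\Big)\le C\Big(\frac{\ell^2+\Gamma^2}{D^2}+\frac{\Gamma^{4/3}}{D^{3/2}}+\frac{\Gamma^2}{D^{5/2}}\Big)\le C\epsilon .$$
Here we used $\lambda^3\le8\Gamma^2r^2$, $M\ge\kappa r^2D^2$ and $\max(\ell^2,\Gamma)\le\epsilon D$. Also $\mathbb E\phi_{v_0}(b_0)=\mathbb Ef(Z)$. So for each fixed $i\le M$,
$$\mathbb E\phi_{v_i}(b_i)\ge\mathbb Ef(Z)-C\epsilon+\frac1M\sum_{j<i}\mathbb E\big\langle g_j,\,-u+\Gamma S_{s(j)}+\lambda g_j\big\rangle. \tag{8}$$

**Step 3: The energy inequality.** We bound the three terms of the sum in (8). In the first two, (7) lets us replace $g_j$ by $\hat g_j$.

*The drift term* equals $-\mathbb E\langle u,S_i\rangle$. Protocol 2 uses $u$ only to draw the path, so $S_i$ is conditionally independent of $u$ given $(f,z_0,\dots,z_M)$. Let $\bar u$ be the conditional mean in Condition 1. Then
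$$-\mathbb E\langle u,S_i\rangle=-\mathbb E\langle\bar u,S_i\rangle\ge-\frac\Gamma4\mathbb E\|S_i\|^2-\frac{\mathbb E\|\bar u\|^2}\Gamma\ge-\frac\Gamma4\mathbb E\|S_i\|^2-C\epsilon .$$

*The momentum term* telescopes. The rounds partition $\{0,\dots,i-1\}$ into intervals $J$. Put
$$\Delta_J=\frac1M\sum_{j\in J}\hat g_j,\qquad Q_i=\mathbb E\sum_J\|\Delta_J\|^2.$$
Since $S_i=\sum_J\Delta_J$, this term equals
$$\Gamma\,\mathbb E\sum_{J'<J}\langle\Delta_{J'},\Delta_J\rangle=\frac\Gamma2\big(\mathbb E\|S_i\|^2-Q_i\big).$$

*The gradient term* equals $\lambda B_i$, where $B_i=\frac1M\sum_{j<i}\mathbb E\|g_j\|^2$. To compare it with $Q_i$, split $\hat g_j=g_j+(\hat g_j-g_j)$ in each $\Delta_J$. For the first part, use Cauchy–Schwarz and $|J|\le M/k$. For the second part, the cross terms have mean zero, because the event that $j'<j$ lies in the same round as $j$ belongs to $\mathcal F_j$. This gives
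$$Q_i\le\frac2kB_i+\frac{2\kappa D}M.$$
As $\lambda=2\Gamma/k$ and $\Gamma\kappa D/M\le\epsilon$, we get $\lambda B_i\ge\Gamma Q_i-2\epsilon$.

Substituting the three bounds into (8) yields
$$\mathbb E\phi_{v_i}(b_i)\ \ge\ \mathbb Ef(Z)-C\epsilon+\frac\Gamma4\,\mathbb E\|S_i\|^2+\frac\Gamma2\,Q_i . \tag{9}$$

**Step 4: Consequences.** Since $v_M=1/4$, we have $\mathbb Ef(b)=\mathbb E\phi_{v_M}(b_M)$. Thus (9) proves the first claim. Since $0\le f\le1$, it also gives
$$\mathbb E\|S_i\|^2+Q_i\le C/\Gamma\qquad\text{for all }i\le M. \tag{10}$$

Each cut round has $\|\Delta_J\|>r/\lambda$. By (3) and (10), the expected number of cut rounds is at most
$$\frac{\lambda^2Q_M}{r^2}\le\frac{C\Gamma}{k^2r^2}\le C\epsilon k.$$
So with probability at least $1-C\epsilon$ there are at most $k-1$ of them. Every uncut round, except possibly the last, processes $M/k$ indices. Hence there are at most $k$ uncut rounds.

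Finally, $S_i-S_{s(i)}$ is either zero or one of the increments counted in $Q_i$. By (10), $\mathbb E\|S_{s(i)}\|^2\le C/\Gamma$. We have
$$m_M=\frac\Gamma M\sum_{i<M}S_{s(i)}+\lambda S_M$$
and $\lambda\le2\Gamma$, so Minkowski's inequality gives $\mathbb E\|m_M\|^2\le C\Gamma$. The output is $b=-u+Z'+m_M$, where $Z'$ is standard Gaussian and independent of $u$. By Markov's inequality,
$$\Pr\big[\langle u,b\rangle>-\ell^2/2\big]\le\frac{C(1+\Gamma)}{\ell^2}\le C\epsilon .\qquad∎$$

*Proof of Theorem 1.* Take $k=\min(\lceil R/2\rceil,D)$. Run Protocol 2 on the pair from Proposition 1 and output $y\,x(b)$. If the protocol has not ended after $2k-1\le R$ rounds, or if $b\notin\mathcal B$, output an arbitrary point.

In the run to completion, the probability that $b\in\mathcal B$ and the final response is $y$ equals $\mathbb Ef(b)\ge p-C\epsilon$. By Propositions 1(c) and 2, we lose at most a further $C\epsilon$ by also requiring timely termination and $\langle w^*,x(b)\rangle<0$. When all of these hold, the response is a margin error.

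The number of queries is at most $2M\le4\kappa r^2D^2$, where $r^2\le2+8t/(\epsilon^2R^3)$. This is at most
$$C\epsilon^{-8}t^2\exp\big(Ct/(\epsilon^2R^3)\big).$$
Rescaling $\epsilon$ by an absolute constant completes the proof. ∎

### A.3 Proofs related to the defenses

*Proof of Theorem 2.* The upper bound is Theorem 1 with $\epsilon=0.4$.

For the lower bound, note that $\alpha\le\sqrt{td}\le d$. By Chebyshev's inequality, for $C$ large, a clean example satisfies $\|x\|\le2\sqrt d$ and $y\langle w^*,x\rangle>0.9\alpha$ with probability at least $0.99$.

**The noise defense.** This is the source paper's information argument, in the Gaussian form of Russo & Zou (2016).

For a clean input in the ball, $\langle w-w^*,x\rangle$ has variance at most $4\alpha^2/t$. So the clean accuracy exceeds $0.9$.

Condition on $w^*$ and the attacker's coins, and reveal the noisy scores of all queries in the ball. After any history, the posterior of $w$ is Gaussian with covariance at most $I/n$. Each query therefore reveals at most
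$$\tfrac12\log\Big(1+\frac{4d/n}{\alpha^2/400}\Big)\le\frac{800}t$$
nats about $w$.

Let $E$ be the event that the output $x$ lies in the ball and $|\langle w-w^*,x\rangle|>\alpha/4$. If $x$ were independent of $w$, then $E$ would have probability at most $2e^{-t/128}$. Data processing for relative entropy gives
$$\Pr[E]\le\frac{800\,T/t+\log2}{t/128-\log2}.$$
A margin error requires either $E$ or a final noise value beyond five standard deviations. Hence $T^*(R)\ge ct^2$.

**The staircase defense.** To split $w$, draw independent $\eta_1,\dots,\eta_K\sim\mathcal N(0,KI/n)$ and put $w_j=w+\eta_j-\frac1K\sum_i\eta_i$. A covariance computation shows that, given $w^*$, these are independent with law $\mathcal N(w^*,KI/n)$.

Put $w_{K+1}=w^*$, so that test $K+1$ in (4) is the oracle's test. Let $\delta=e^{-t/(256K^3)}$. We may assume $\delta\le1/100$, since otherwise the bound $ct^2$ already implies the claim.

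Call $x$ *$j$-regular* if it lies outside the ball, or if
$$|\langle w_j-w_i,x\rangle|\le\frac{(i-j)\alpha}{4K}\qquad\text{for all }j<i\le K+1.$$
If a $j$-regular point in the ball passes test $j$ for some label, then it passes all later tests for that label, including the oracle's.

Suppose $x$ is independent of $w_j,\dots,w_K$ given $w^*$. For $x$ in the ball, each inner product above is centered Gaussian with variance at most $8K\alpha^2/t$. So $x$ fails to be $j$-regular with probability at most $\sum_{m\ge1}2\delta^{m^2}\le4\delta$.

A 1-regular clean point in the ball with margin above $0.9\alpha$ passes test 1, and hence all tests. The clean accuracy is therefore at least $0.99-4\delta>0.9$.

Now consider a modified game in which round $j$ is answered using only tests $1,\dots,j$. Count the final output as round $K$. In this game, the inputs of round $j$ are independent of $w_j,\dots,w_K$ given $w^*$. So with probability at least $1-4\delta(T+1)$, every input is regular for its round. On this event the real and modified games have the same transcript, and the output is not misclassified.

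Margin error $1/2$ thus requires $T\ge1/(8\delta)-1\ge c/\delta$. Since $K\le2R$, this gives $T^*(R)\ge ce^{ct/R^3}$. Taking the better of the two defenses proves the theorem. ∎
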